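# A Short Proof of the Averaging Theorem for Memory Neuron Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sastry, Santharam and Unnikrishnan stated that, as the step size vanishes, the parameters of a Memory Neuron Network converge weakly to the unique solution of a projected differential equation, averaged over the invariant distribution of the signals. Their proof invokes a general theorem of Kushner. This paper gives a short, self-contained proof. For an iid input with compact support and a continuous plant whose state stays bounded, the parameters are shown to approach the solution set of a differential inclusion, in probability and uniformly on finite intervals. This is the original theorem whenever the invariant distribution and the solution named in it are unique. Examples show that neither uniqueness property follows from the original hypotheses. Both are proved when the output feedback gain is below one and the plant has a single invariant distribution.**

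## I. Introduction

A recurrent network that identifies a dynamical system online learns from dependent data. Each update depends on the history of the plant and, through the memory of the network, on all earlier weights. The usual justification for such learning is that small updates average out, so that the weights follow an ordinary differential equation (ODE). Sastry, Santharam and Unnikrishnan [1, Theorem 1] gave this justification for Memory Neuron Networks (MNNs) by appeal to a theorem of Kushner [2], which carries all of the averaging argument.

There are several established ways to prove such theorems. The weak convergence method [2], [3], [4] extracts a limit process and identifies it using averaged conditional distributions and a martingale characterization. The Poisson equation method [5] requires a solution of that equation that is regular in the parameters. The occupation measure method [6], [7] takes limits in a space of measure-valued paths. When the algorithm is projected, the accumulated projection terms are usually handled as a further process with its own limit [4], [8].

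In this paper we work with one deterministic quantity: the expected velocity of the parameters, projection included, over a block of about $\eta^{-1/2}$ steps of size $\eta$. A telescoping sum identifies this velocity, Doob's inequality shows that the algorithm follows it, and the Arzelà–Ascoli theorem gives the limit. No result from stochastic approximation is assumed. The individual devices are classical and are credited in Section IV.

The statement in [1] needs one qualification. It refers to *the* invariant distribution and *the unique* solution of the ODE. Read as a claim that stability and controllability of the plant guarantee both, it is false, and there may be no deterministic limit at all. We therefore prove convergence in a form that assumes neither and yields the original conclusion whenever both hold. Separately, we prove both for plants with a single invariant distribution, under a gain condition that cannot be relaxed.

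Section II describes the network and its learning algorithm. Section III states the theorems and gives the counterexamples. Section IV compares the argument with earlier ones, and Section V concludes. The proofs are in the Appendix.

## II. Memory Neuron Networks

### A. Network Structure

The network of [1] has layers $1,\dots,m$ of *network neurons*. Each network neuron below the output layer feeds one *memory neuron*, and both feed the next layer. Output neuron $j$ feeds a cascade of $M_j\ge0$ memory neurons, all of which feed back into it.

### B. Dynamics of the Network

At time $k$ the input layer holds the plant input $u(k)$ and the previous plant output $y_p(k-1)$. A memory neuron fed by a signal $s$ has output

$$v(k)=\alpha s(k-1)+(1-\alpha)v(k-1), \tag{1}$$

with its own coefficient $\alpha$. Write $s_i^\ell$ and $v_i^\ell$ for the outputs of the network and memory neurons of layer $\ell$. The net inputs to the next layer are

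$$x_j^{\ell+1}=w_{0j}^\ell+\sum_{i\ge1}\big(w_{ij}^\ell s_i^\ell+f_{ij}^\ell v_i^\ell\big). \tag{2}$$

At output neuron $j$, the feedback $\sum_{i=1}^{M_j}\beta_{ji}v_{ji}$ from its cascade is added to (2). Hidden and output neurons apply, respectively,

$$g_1(x)=\frac{c_1}{1+e^{-k_1x}},\qquad g_2(x)=c_2\tanh(k_2x/2),$$

where the constants are positive. The *memory coefficients* $\alpha$ and $\beta$ are kept in an interval $[a,b]$ with $0<a<b<1$. We define the *output feedback gain* by

$$\gamma=\tfrac12c_2k_2\,b\,\max_jM_j .$$

### C. Learning Algorithm

The back-propagated errors are

$$e_j^m=(s_j^m-y_{p,j})\,g_2'(x_j^m),\qquad e_j^\ell=g_1'(x_j^\ell)\sum_iw_{ji}^\ell e_i^{\ell+1}. \tag{3}$$

With $s_0^\ell=1$, and with $\rho$ the fixed ratio of the two step sizes in [1], the update direction $G$ has the following components.

- For $w_{ij}^\ell$ it is $-e_j^{\ell+1}s_i^\ell$, and for $f_{ij}^\ell$ it is $-e_j^{\ell+1}v_i^\ell$.
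- For $\beta_{ji}$ it is $-\rho e_j^mv_{ji}$.
- For the coefficient $\alpha$ in (1) it is $-\rho\,(s(k-1)-v(k-1))$ times the weighted sum of the errors at the network neurons that $v$ feeds.

The vector $Z(k)$ of all parameters lies in the box $L$ in which the memory coefficients belong to $[a,b]$ and the weights $w,f$ are unrestricted. Let $\pi_L$ be the projection onto $L$. Let $C(z)$ be the convex cone generated by the outward normals of the constraints active at $z$, with $C(z)=\{0\}$ in the interior. Curved constraints are treated in Appendix C.

## III. MNN for Identification

### A. Analysis of the Identification Algorithm

We make two standing assumptions.

- The inputs $u(k)$ are iid with compact support $U$.
- The plant has a finite-dimensional model $\xi(k)=A(\xi(k-1),u(k))$, $y_p(k)=H(\xi(k))$, with $A$ and $H$ continuous. Starting from its initial state $\xi_0$, a bound on the input gives a bound on the state.

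For an input-output difference equation, the state is the list of recent inputs and outputs. The last condition is then the bounded-input bounded-output (BIBO) stability assumed in [1].

Let $\Xi$ be the closure of the set of states reachable from $\xi_0$ with inputs in $U$. It is compact, and the plant never leaves it. Let $\psi(k)$ consist of $\xi(k)$, $y_p(k)$ and all neuron outputs at times $k$ and $k-1$. This is the signal vector of [1], enlarged so that it determines the update and has the Markov property. The algorithm is

$$\psi(k)=\Phi(Z(k),\psi(k-1),u(k)),\qquad Z(k+1)=\pi_L\big(Z(k)+\eta G(Z(k),\psi(k))\big),$$

with $\Phi$ continuous and $G$ smooth. Fix $Z(0)=z_0$ and $\psi(-1)$, and put $Z^\eta(t)=Z(\lfloor t/\eta\rfloor)$.

The activations are bounded and (1) is a convex combination. Hence, for $R$ large, the compact set $S$ on which $\xi\in\Xi$ and all other coordinates lie in $[-R,R]$ contains $\psi(-1)$ and is preserved by $\Phi$ for all parameter values. For continuous $\varphi$ on $S$, the function

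$$P_z\varphi(\psi)=E\,\varphi(\Phi(z,\psi,u(0)))$$

is jointly continuous in $(z,\psi)$. A distribution $\mu$ on $S$ is *invariant at $z$* if $\int P_z\varphi\,d\mu=\int\varphi\,d\mu$ for all such $\varphi$. Define

$$F(z)=\Big\{\int G(z,\psi)\,\mu(d\psi)-c\ :\ \mu\text{ invariant at }z,\ c\in C(z)\Big\}.$$

The invariant distributions form a weakly compact convex set, so $F(z)$ is closed and convex. If the integral has only one value $\bar G(z)$, as it does when $\mu$ is unique, then $\dot z\in F(z)$ is exactly the projected ODE of [1]:

$$\dot z=\bar G(z)+g,\qquad g\in-C(z). \tag{4}$$

A solution means an absolutely continuous path in $L$ that satisfies the relation almost everywhere.

**Theorem 1.** *Under the standing assumptions, for every $T>0$ the set $\Sigma_T$ of solutions of $\dot z\in F(z)$, $z(0)=z_0$, on $[0,T]$ is nonempty, and*

$$\inf_{z\in\Sigma_T}\ \sup_{t\le T}|Z^\eta(t)-z(t)|\longrightarrow0\quad\text{in probability as }\eta\to0. \tag{5}$$

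*In particular, whenever $\bar G$ is well defined and (4) has a unique solution from $z_0$, the process $Z^\eta$ converges to that solution uniformly on bounded intervals in probability, and hence weakly.*

*Proof:* See Appendix A.

The last sentence of Theorem 1 is the theorem of [1]. The next result is not used in its proof. It gives conditions for the two uniqueness properties.

**Theorem 2.** *Let the standing assumptions hold.*

*(a) Suppose $\gamma<1$ and the plant has only one invariant distribution on $\Xi$. Then the invariant distribution at each $z$ is unique, $\bar G$ is locally Lipschitz, and (4) has exactly one solution from each $z_0\in L$.*

*(b) Suppose $A$ is $C^1$ and the input has a density that is positive on an open set $O$ and zero elsewhere. If every state in $\Xi$ can be steered to $\xi_0$ by finitely many inputs from $O$, then the plant has only one invariant distribution on $\Xi$.*

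*Proof:* See Appendix B.

Controllability thus enters only in part (b), where it refers to the inputs actually used in training. The identification networks simulated in [1] have $c_2=k_2=1$ and $M_j\le1$, so they satisfy $\gamma<1/2$.

### B. Examples

The following examples meet the hypotheses printed in [1]. They show why uniqueness cannot be part of the conclusion of Theorem 1.

*Example 3.1 (no deterministic limit):* The plant

$$y_p(k)=\tfrac34\tanh(4y_p(k-1))+u(k),\qquad y_p(-1)=0,$$

is BIBO stable and controllable in one step. Let $u(k)=\pm\frac14$ with equal probabilities. Since $\frac34\tanh1>\frac12$, the output always has the sign of $u(0)$ and modulus at least $\frac14$.

Take a network without output memory whose output weights and bias start at zero. These move at bounded speed. So on an interval $[0,t_0]$ independent of $\eta$, we have $|s^m|\le\frac18$ and $g_2'(x^m)$ bounded away from zero. On that interval the output bias moves in the direction of $u(0)$ at a speed bounded below. Hence $Z^\eta(t_0)$ has no deterministic limit.

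*Example 3.2 ($\gamma>1$, any plant):* Choose $j$ with $M_j$ maximal. Set every $\beta_{ji}=b$, and set the bias and all other weights into output neuron $j$ to zero. The equation $s=g_2(bM_js)$ has two nonzero roots $\pm s_*$. If the neuron and its cascade start at either root, they stay there.

Start the plant in an invariant distribution, under which $y_{p,j}$ has mean $\bar y$. Limits of time-averaged laws then give an invariant distribution for each root. The bias component of $G$ has the two different means $(\bar y\mp s_*)g_2'(bM_js_*)$, so $\bar G$ is not defined.

*Example 3.3 ($\gamma=1$, two solutions):* Let $y_p=u\equiv0$ and $g_2(x)=\tanh(x/b)$. Use one hidden neuron with bias $\theta$, output weights $w_0,w,f$, and one output memory neuron. Put $\sigma=g_1(\theta)$ and $\chi=w_0+(w+f)\sigma$.

For frozen parameters, the hidden neuron and its memory converge to $\sigma$. Once they equal $\sigma$, the output memory follows $v\mapsto(1-\alpha)v+\alpha g_2(\chi+\beta v)$, which strictly decreases distances on a compact interval. The invariant distribution is therefore unique. It is a point mass whose output $s$ solves

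$$b\operatorname{artanh}s-\beta s=\chi. \tag{6}$$

With $e=s(1-s^2)/b$, the only components of $\bar G$ that can be nonzero give

$$(\dot w_0,\dot w,\dot f,\dot\theta,\dot\beta)=-e\,\big(1,\sigma,\sigma,wg_1'(\theta),\rho s\big). \tag{7}$$

Start with $\beta=b$, $\chi=0$, and $w(w+f)$ so negative that $c=-1-2\sigma^2-w(w+f)g_1'(\theta)^2$ is positive. Then $s=0$, so the constant path is a solution.

For a second solution, delete the factor $e$ from (7) and solve in a new time $\tau$ by Peano's theorem, reading $\beta$ as $\min(\beta,b)$ in (6). Then $\chi\sim c\tau$, so $s>0$ for small $\tau>0$ and $0\le b-\beta=O(\tau)$. Now (6) gives $s\sim(3c\tau/b)^{1/3}$. Hence $t=\int_0^\tau d\tau'/e(\tau')$ is finite, and this change of time produces a nonconstant solution of (4).

## IV. Discussion

The closest earlier argument is the invariant measure method of Kushner and Shwartz [3], developed in [2], [4]. From it we take the idea of averaging laws over a block during which the parameters hardly move. The telescoping sum that makes the limit invariant is due to Krylov and Bogolyubov [9]. Differential inclusions for nonunique invariant distributions are also known [4], [6], [7].

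Steps 2 and 3 of Appendix A are the standard passage from a mean drift to a differential inclusion, as in [10], [11], [12]. In particular, (10) below is a block version of the drift condition that Bianchi, Hachem and Salim [12] assume for a single step. Theorem 2 uses the common-input coupling familiar from iterated random functions [13], and the link between control rank conditions and ergodicity developed by Meyn and Caines [14].

The simplification comes from two choices. First, the signals are averaged from deterministic initial conditions, before any limit of paths is taken. The resulting estimate is uniform in the signal state, so it applies to every block of every trajectory. This removes the random limit measures, the Skorokhod representation and the martingale characterization of the weak convergence method, as well as the measure-valued paths of [6], [7]. Second, the projection is included in the block velocity. It then needs only the observation that a constraint inactive at $z$ is inactive near $z$. Neither continuity of $\bar G$ nor existence of solutions has to be established beforehand.

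Proofs by a Poisson equation [5], or by conditioning on the state one mixing time earlier (see [15]), can give rates, which ours does not. They need regularity or mixing hypotheses that Theorem 1 does without. Like the original theorem, ours concerns finite intervals of rescaled time, and it does not assert that $\bar G$ is an exact gradient.

## V. Conclusion

For iid inputs with compact support and a continuous plant with bounded state, the small step limit of MNN learning follows from one estimate on the mean velocity over a block. The limit is the trajectory named in [1] whenever that trajectory is well defined. This is the case when the plant has one invariant distribution and $\gamma<1$, and it can fail when $\gamma\ge1$.

## Appendix

### A. Proof of Theorem 1

Write the update as

$$Z(k+1)=Z(k)+\eta\,[\,G(Z(k),\psi(k))-r(k)\,]. \tag{8}$$

Since $\pi_L$ clips each coordinate, $r(k)\in C(Z(k+1))$ and $|r(k)|\le|G(Z(k),\psi(k))|$.

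The output errors in (3) are bounded regardless of the weights. If the errors $e^{\ell+1}$ are bounded for $k\eta\le T+1$, then $w^\ell$ and $f^\ell$ change by $O(\eta)$ per step and stay bounded, and so the errors $e^\ell$ are bounded too. Descending through the layers gives a constant $B$, depending only on $T$ and a bound for $|Z(0)|$, such that

$$|Z(k+1)-Z(k)|\le B\eta\qquad(k\eta\le T+1). \tag{9}$$

For $\eta\le1$, put $n=\lfloor\eta^{-1/2}\rfloor$ and $h=n\eta\le1$. Then $n\to\infty$ and $h\to0$ as $\eta\to0$.

*Step 1: The mean velocity over a block.* For the algorithm started at $Z(0)=z'$ and $\psi(-1)=\psi$, let

$$V_\eta(z',\psi)=E[Z(n)-z']/h .$$

We claim that for every $z\in L$ and $\varepsilon>0$ there is $\delta>0$ such that

$$\operatorname{dist}\big(V_\eta(z',\psi),F(z)\big)\le\varepsilon\quad\text{whenever }\eta<\delta,\ |z'-z|<\delta,\ \psi\in S. \tag{10}$$

Otherwise there is a sequence of triples $(\eta,z',\psi)$ violating the inequality, with $\eta\to0$ and $z'\to z$. By (9), along this sequence $Z(k)\to z$ uniformly over $k\le n$ and over the inputs. Let $\nu_\eta$ be the average of the laws of $\psi(0),\dots,\psi(n-1)$. As $S$ is compact, we may assume that $\nu_\eta$ converges weakly to some $\nu$.

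The input $u(k+1)$ is independent of $(Z(k+1),\psi(k))$. So for continuous $\varphi$, uniformly in $k<n$,

$$E\varphi(\psi(k+1))=E\,P_{Z(k+1)}\varphi(\psi(k))=E\,P_z\varphi(\psi(k))+o(1).$$

Averaging over $k$ gives

$$\int(P_z\varphi-\varphi)\,d\nu_\eta=\frac{E\varphi(\psi(n))-E\varphi(\psi(0))}{n}+o(1)\longrightarrow0 .$$

Thus $\nu$ is invariant at $z$. By (8) and the continuity of $G$,

$$V_\eta(z',\psi)=\int G(z,\cdot)\,d\nu-\frac1n\sum_{k<n}E\,r(k)+o(1).$$

A constraint inactive at $z$ is inactive near $z$, so eventually every $r(k)$ with $k<n$ lies in the closed convex cone $C(z)$. So does the average of their expectations. Hence $V_\eta(z',\psi)$ is within $o(1)$ of $F(z)$, a contradiction.

*Step 2: The algorithm follows its mean velocity.* Let $Y^\eta$ be the polygon that starts at $z_0$ and has slope $V_\eta(Z(in),\psi(in-1))$ on $[ih,(i+1)h]$. By (9) it is $B$-Lipschitz on $[0,T]$. Because the inputs are iid,

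$$D_i=Z(in)-Y^\eta(ih),\qquad 0\le i\le\lceil T/h\rceil,$$

is a martingale, and its increments are bounded by $2Bh$. Doob's inequality gives $E\max_i|D_i|^2\le16B^2(T+1)h$. Therefore

$$\sup_{t\le T}|Z^\eta(t)-Y^\eta(t)|\le\max_i|D_i|+2Bh\longrightarrow0\quad\text{in probability}. \tag{11}$$

*Step 3: The limit.* Any sequence $\eta\to0$ has a subsequence along which the convergence in (11) is almost sure. Fix an input sequence for which it holds. By Arzelà–Ascoli, every further subsequence has a subsequence along which $Y^\eta$, and hence $Z^\eta$, converges uniformly to a Lipschitz path $z(\cdot)$ in $L$ with $z(0)=z_0$. It suffices to show that this path is a solution. For then $\Sigma_T$ is nonempty and the distance in (5) tends to zero almost surely along the first subsequence, which proves (5).

Let $t\in(0,T)$ be a point where $z(\cdot)$ is differentiable. Given $\varepsilon>0$, take $\delta$ from (10) at the point $z(t)$. Let $0<\tau<\min(\delta/(2B),\,T-t)$. For small $\eta$, every block that meets $[t,t+\tau]$ starts with $|Z(in)-z(t)|<\delta$. So all slopes of $Y^\eta$ on this interval lie in the closed convex set

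$$\{v:\operatorname{dist}(v,F(z(t)))\le\varepsilon\}.$$

So does their average $(Y^\eta(t+\tau)-Y^\eta(t))/\tau$. Letting $\eta$, $\tau$ and $\varepsilon$ tend to zero, in that order, gives $\dot z(t)\in F(z(t))$.

Finally, solutions exist from every starting point, so each element of $\Sigma_T$ extends to $[0,\infty)$. If (4) has a unique solution, $\Sigma_T$ therefore consists of its restriction alone. ∎

### B. Proof of Theorem 2

*Part (a).* Invariant distributions exist by Step 1. Let $\mu,\mu'$ be invariant at points $z,z'$ of a bounded subset of $L$, and put $d=|z-z'|$. Their plant marginals are invariant for the plant, and hence equal. We can therefore start the two frozen systems with laws $\mu,\mu'$ and a common plant state. Drive both with the same inputs, so that the plants agree forever.

For each neuron write $\|s\|=\limsup_k|s(k)-s'(k)|$, which is finite. By (1),

$$\|v\|\le\alpha\|s\|+(1-\alpha)\|v\|+2Rd,\qquad\text{so}\qquad\|v\|\le\|s\|+2Rd/a .$$

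In the input layer $\|s\|=0$. By (2) and induction, $\|s\|$ and $\|v\|$ are $O(d)$ in every layer below the output. Applying the last inequality along each output cascade gives $\|s_j^m\|\le\gamma\|s_j^m\|+O(d)$. Since $\gamma<1$,

$$\limsup_k|\psi(k)-\psi'(k)|\le Kd$$

for a deterministic constant $K$. The two processes have laws $\mu$ and $\mu'$ at all times. Fatou's lemma for bounded variables therefore gives

$$\Big|\int\varphi\,d\mu-\int\varphi\,d\mu'\Big|\le Kd\,\operatorname{Lip}(\varphi)$$

for every Lipschitz $\varphi$. Taking $d=0$ proves uniqueness of the invariant distribution. Since $G$ is smooth, the same bound shows that $\bar G$ is Lipschitz on bounded sets.

For $c\in C(z)$ and $z'\in L$ we have

$$c\cdot(z'-z)\le0. \tag{12}$$

Two solutions of (4) thus satisfy $\frac{d}{dt}|z-z'|^2\le K'|z-z'|^2$ almost everywhere on $[0,T]$. They coincide by Gronwall's inequality. Existence is part of Theorem 1.

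*Part (b).* Let $A_j(\xi,\mathbf u)$ be the state reached from $\xi$ under the input string $\mathbf u\in O^j$. Let $q$ be the largest rank of $\partial A_j/\partial\mathbf u$ over all $j\ge1$, $\xi\in\Xi$ and $\mathbf u$. Rank is lower semicontinuous, the states reachable from $\xi_0$ through $O$ are dense in $\Xi$, and prefixing a string cannot lower the rank. So $q$ is attained at some $(\xi_0,\mathbf u_*)$. By the constant rank theorem, a neighborhood of $\mathbf u_*$ is mapped submersively onto a $q$-dimensional manifold $W$ through $p=A_j(\xi_0,\mathbf u_*)$.

Given $\xi\in\Xi$, let $\mathbf u'$ steer it to $\xi_0$. By maximality, the endpoint map from $\xi$ has rank exactly $q$ near $(\mathbf u',\mathbf u_*)$. Its local image is a $q$-dimensional manifold containing a neighborhood of $p$ in $W$, so the two manifolds agree near $p$. The map is a submersion onto this image, and the input density is positive. Hence $p$ has a neighborhood $W_\xi$ in $W$ such that every Borel subset of $W_\xi$ with positive surface measure is visited from $\xi$ with positive probability. (For $q=0$, use counting measure.)

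If there were two invariant distributions, the positive and negative parts of their difference would be nonzero, invariant and mutually singular. There would then be a Borel set $J$ and states $\xi,\xi'$ such that, almost surely, the plant never leaves $J$ from $\xi$ and never enters $J$ from $\xi'$. But $J$ or its complement has positive surface measure in $W_\xi\cap W_{\xi'}$, a contradiction. ∎

### C. General Constraints

Both theorems remain true if $L$ is a compact subset of the box defined by finitely many $C^2$ constraints $\kappa_i\le0$ whose active gradients are linearly independent. Here $\pi_L$ may be any Borel choice of a nearest point, and $L$ need not be convex.

The Lagrange multiplier rule gives $r(k)\in C(Z(k+1))$ in (8). Also $|r(k)|\le|G(Z(k),\psi(k))|$ because $Z(k)\in L$, so (9) follows from compactness. By independence and compactness, every $c=\sum_i\lambda_i\nabla\kappa_i(z)\in C(z)$ satisfies $\sum_i\lambda_i\le K|c|$ with $K$ uniform in $z$.

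In Step 1, continuity of the gradients now puts $r(k)$ uniformly within $o(1)$ of $C(z)$, which suffices. Steps 2 and 3 are unchanged. In Theorem 2, Taylor's formula replaces (12) by $c\cdot(z'-z)\le K'|c|\,|z'-z|^2$. Gronwall's inequality still applies, because $c=\bar G(z)-\dot z$ is integrable along a solution.
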